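# Dimension Relaxation for Molecular Embedding from Cutoff Data: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Summary

In the molecular embedding problem with cutoff data, one is given bounds on every interatomic distance below a cutoff $R$ and is told that the other distances exceed $R$. The atoms are supposed to lie in three dimensions, and a natural way to ease this requirement is to allow more. This paper determines, up to a factor $n^\epsilon$, how many dimensions are needed in the worst case. We consider molecules of $n$ atoms, at mutual distances at least 1, whose short distances form a connected graph. In $O(R^{3/2}\sqrt n)$ dimensions, all of the $n(n-1)/2$ pairs of bounds can be met to any accuracy $\eta$, in time polynomial in the input length and $\log(1/\eta)$. In $n^{1/2-\epsilon}$ dimensions, for any fixed $R>2$, meeting them to accuracy $n^{-16}$ is NP-hard, even if the short distances are exact. The algorithm rests on a theorem of independent interest. One can preserve $m$ chosen distances exactly, and all others within a factor $1\pm\epsilon$, in dimension $\sqrt{2m}+O(\epsilon^{-2}\log n)$.

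## 1 Introduction

Trosset (2001) extended classical multidimensional scaling (MDS) by allowing the dissimilarities to vary in a closed convex set. He tested the method on proteins, supplying narrow intervals for all distances up to 7 angstroms, a lower bound of 7 angstroms for the other distances, and upper bounds derived from the triangle inequality. He also observed that the problem is convex when the dimension is unrestricted, and he called for semidefinite programming methods that can control rank. This paper determines how far such methods, or any others, can reduce the dimension for data of this kind.

We begin by describing the data.

**Definition 1** *A molecule with cutoff $R$ is a configuration $x_1,\dots,x_n\in\Re^3$, $n\ge2$, whose distances $d_{ij}=\|x_i-x_j\|$ are all at least 1. A pair is short if $d_{ij}\le R$ and long otherwise. The graph $E$ of short pairs is required to be connected.*

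**Definition 2** *Cutoff data for a molecule consist of $E$ and matrices $L=[\ell_{ij}]$ and $U=[u_{ij}]$. For a short pair, $\ell_{ij}\le d_{ij}\le u_{ij}$. For a long pair, $\ell_{ij}=R$, and $u_{ij}$ is at least the length of a shortest path from $i$ to $j$ in $E$, with edge lengths taken from $U$. The data are exact if $\ell_{ij}=u_{ij}$ for every short pair.*

We assume that $R$ and the squared bounds are rational. The matrices of squared bounds are denoted by $L*L$ and $U*U$.

Let $\tau(\Delta)=-\frac12P\Delta P$, where $P=I-1_n1_n'/n$. Let $F_k(T)$ denote the squared Frobenius distance from $T$ to the symmetric positive semidefinite matrices of rank at most $k$. With target dimension $k$, the strain formulation of the embedding problem is

$$\begin{array}{ll}\text{minimize}&F_k\circ\tau(\Delta)\\ \text{subject to}&\Delta\in[L*L,\,U*U].\end{array}\tag{1}$$

For the cutoff data of a molecule, the minimum is zero whenever $k\ge3$. The case $k=3$ is Problem (27) of Trosset (2001), and the case $k=n-1$ is convex. Our two main results locate the transition to tractability.

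**Theorem 1** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Given cutoff data for a molecule and $\eta\in(0,1)$, it returns a configuration in $\Re^k$, $k\le CR^{3/2}\sqrt n$, whose squared distances violate none of the squared bounds by more than $\eta$. It also returns a feasible point of Problem (1) with objective value at most $n^2\eta^2$. The running time is polynomial in the length of the data and $\log(1/\eta)$.*

**Theorem 2** *Fix a rational $R>2$ and $0<\epsilon<1/2$, and let $k=\lfloor n^{1/2-\epsilon}\rfloor$. It is NP-hard to distinguish the following cases:*

1. *$(E,L,U)$ are exact cutoff data for a molecule with cutoff $R$.*
2. *Every configuration in $\Re^k$ misses the prescribed squared distance of some pair in $E$ by more than $n^{-16}$. Moreover, the minimum of Problem (1) exceeds $n^{-33}$.*

The output of an embedding algorithm can be checked. Hence, unless $\mathrm P=\mathrm{NP}$, the exponent of $n$ in Theorem 1 cannot be lowered.

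Earlier algorithms do not reach Theorem 1. Barvinok (1995), Pataki (1998), and Alfakih and Wolkowicz (1998) showed that $m$ distance constraints can be met in dimension

$$r^*(m)=\max\{r:\ r(r+1)/2\le m\}\le\sqrt{2m}.$$

This handles the short pairs, but the resulting configuration may bring long pairs together. If the lower bounds are counted as constraints, then $r^*(m)=n-1$ and nothing is gained. Random projection (Johnson and Lindenstrauss, 1984) controls every pair, but it needs dimension of order $\epsilon^{-2}\log n$ to attain relative error $\epsilon$. So, Ye, and Zhang (2008) and Jain (2026) studied it as a form of approximate rank reduction.

Earlier hardness results do not reach Theorem 2. Saxe (1979) proved that embedding an arbitrary weighted graph in a fixed dimension is NP-hard. Aspnes, Goldenberg, and Yang (2004) proved hardness for cutoff data in the plane, with no extra dimensions allowed. For arbitrary partial positive semidefinite matrices, Hardt, Meka, Raghavendra, and Weitz (2014) and Chawin and Haviv (2025) proved hardness of distinguishing one constant rank from a larger one. Guruswami, Ren, and Tang (2026) obtained growing gaps for a related problem over finite fields.

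Dimension relaxation has been used in practice, e.g. by Fang and O'Leary (2012). When all distances are known, one extra dimension removes the nonglobal minimizers of squared stress, as conjectured by Criscitiello, McRae, Rebjock, and Boumal (2025) and proved by Yan and Zhao (2026). Theorem 2 shows that cutoff data behave very differently.

In Section 2 we prove a dimension reduction theorem that combines exact and approximate constraints, and in Section 3 we deduce Theorem 1. In Section 4 we construct abstract linkages that are hard to embed. In Section 5 we build them out of atoms and deduce Theorem 2. Section 6 concludes with a discussion of the scope of these results.

Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

## 2 Dimension Reduction with Exact Constraints

The following result shows that the bounds of Barvinok and of Johnson and Lindenstrauss can be achieved together, at the cost of adding the dimensions.

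**Theorem 3** *Let $x_1,\dots,x_n$, $n\ge2$, be points of a Euclidean space, let $m$ pairs be designated, and let $0<\epsilon\le1$. There is a linear map into $\Re^k$, with*

$$k\le r^*(m)+28800\,\epsilon^{-2}\log n,$$

*that preserves the distance of every designated pair and multiplies every other squared distance by a factor in $[1-\epsilon,1+\epsilon]$.*

The proof adapts the partial coloring walk of Lovett and Meka (2015), with a potential like that of Levy, Ramadas, and Rothvoss (2017). Eigenvalues take the place of coordinates.

**Proof:** Put $\rho=r^*(m)$ and $\mu=2\log n$. Suppose that the points lie in $\Re^r$, where $r=\rho+j$ and $j\ge4$. Let $\mathcal A$ contain the difference vectors of the designated pairs. Let $\mathcal B$ contain the normalized nonzero difference vectors of all pairs, so that $|\mathcal B|\le e^\mu/2$. For symmetric $r\times r$ matrices $H$, define

$$\Phi(H)=\sum_{b\in\mathcal B}\cosh(\theta\,b'Hb),\qquad\theta=\tfrac14\sqrt{j\mu}.$$

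One stage of the reduction is described in Figure 1.

> 1. Set $H=0$. At all times, let $V$ be the span of the eigenvectors of $H$ whose eigenvalues lie in $(-1,1)$.
> 2. Do while $\dim V\ge\rho+j/2$:
>    - (a) Let $\mathcal G$ be the space of symmetric $G$, with range in $V$, such that $(\nabla\Phi(H),G)_F=0$ and $a'Ga=0$ for all $a\in\mathcal A$.
>    - (b) Choose $G\in\mathcal G$ that satisfies $\|G\|_F=1$, $(G,H)_F\ge0$, and (2).
>    - (c) Replace $H$ with $H+tG$, for the largest $t\le1/\theta$ such that $\|H+tG\|\le1$.
> 3. If the eigenvalue $1$ has greater multiplicity than $-1$, replace $H$ with $-H$.
> 4. Replace each $x_i$ with $(I+H)^{1/2}x_i$.

Figure 1: One stage of dimension reduction.

We first check that step 2(b) is possible. Let $v=\dim V$. Because $m+1\le(\rho+1)(\rho+2)/2$,

$$\dim\mathcal G\ge\frac{v(v+1)}2-m-1\ge\frac{(v-\rho-1)(v+\rho+2)}2\ge\frac{jr}{16}.$$

On the space of all symmetric matrices, the nonnegative quadratic form $G\mapsto\sum_b\cosh(\theta\,b'Hb)(b'Gb)^2$ has trace $\Phi(H)$. Hence some member of any orthonormal basis of $\mathcal G$ satisfies

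$$\sum_{b\in\mathcal B}\cosh(\theta\,b'Hb)\,(b'Gb)^2\le\frac{16\,\Phi(H)}{jr}.\tag{2}$$

Its sign can be chosen so that $(G,H)_F\ge0$.

Each step increases $\|H\|_F^2$ by at least $t^2$, and $\|H\|_F^2\le r$. Therefore $\sum t^2\le r$, and at most $r\theta^2$ steps have $t=1/\theta$. Every other step decreases $\dim V$, which never increases. Thus the stage ends after polynomially many steps.

For $|y|\le1$ we have $\cosh(x+y)\le\cosh x+y\sinh x+y^2\cosh x$. It follows from step 2(a) and (2) that

$$\Phi(H+tG)\le\Phi(H)\left(1+\frac{16\,\theta^2t^2}{jr}\right).$$

The final $H$ therefore satisfies $\Phi(H)\le\frac12e^\mu e^{16\theta^2/j}=\frac12e^{2\mu}$. Consequently

$$|b'Hb|\le2\mu/\theta=8\sqrt{\mu/j}\qquad\text{for all }b\in\mathcal B.\tag{3}$$

Step 4 preserves the designated distances and multiplies each other squared distance by the corresponding $1+b'Hb$. More than $j/2$ eigenvalues of $H$ equal $\pm1$, so after step 3 more than $j/4$ of them equal $-1$. The new points therefore lie in a space of dimension less than $\rho+3j/4$.

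We repeat the stage until $j<j_0=14400\,\mu/\epsilon^2$. The bounds (3) for the successive stages sum to at most

$$\frac{8\sqrt{\mu/j_0}}{1-\sqrt{3/4}}\le\frac\epsilon2.$$

Hence the total factor for each pair lies in $[1-\epsilon/2,\,e^{\epsilon/2}]\subseteq[1-\epsilon,1+\epsilon]$. □

The term $r^*(m)$ cannot be reduced, as one sees by designating all pairs of vertices of a simplex.

## 3 Embedding in $O(\sqrt n)$ Dimensions

To apply Theorem 3, we need a solution of the convex problem in which few lower bounds are nearly active. An arbitrary solution need not have this property. The unknown molecule does, however, and a single convex constraint transfers the property to the computed solution.

**Proof of Theorem 1:** Connectedness implies that $R\ge1$ and that the molecule has diameter at most $nR$. Balls of radius $1/2$ about the atoms have disjoint interiors, so at most $n(2t+1)^3/2$ pairs are within distance $t$. In particular, $|E|\le14R^3n$.

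For a positive semidefinite $n\times n$ matrix $B$ of trace at most $n^3R^2$, write $s_{ij}=b_{ii}+b_{jj}-2b_{ij}$. Let $\phi(s)=\max\{0,\,1-s/(9R^2)\}$, and consider the convex constraints

$$\ell_{ij}^2\le s_{ij}\le u_{ij}^2\ \ (ij\in E),\qquad s_{ij}\ge R^2\ \ (ij\notin E),\qquad\sum_{i<j}\phi(s_{ij})\le172R^3n.\tag{4}$$

The Gram matrix of the molecule, translated so that $x_1=0$, satisfies (4). Fix $\eta_0\in(0,1)$. We minimize the largest violation by the ellipsoid method (Grötschel, Lovász, and Schrijver, 1988) and factor the result approximately. In time polynomial in the data and $\log(1/\eta_0)$, this gives a rational configuration in $\Re^n$ that satisfies (4) to within $\eta_0$.

Designate the pairs in $E$ and all pairs at distance at most $2R$ in this configuration. Each of the latter contributes at least $5/9$ to the sum in (4), so $m\le326R^3n$. Now apply Theorem 3 with $\epsilon=1/2$. The resulting dimension is at most $26R^{3/2}\sqrt n+O(\log n)$.

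The designated distances are unchanged, and every other squared distance is at least $2R^2$. Thus all lower bounds, and the upper bounds on short pairs, hold to within $\eta_0$ for the squared distances. By the triangle inequality, a long distance exceeds $u_{ij}$ by at most $n\sqrt{\eta_0}$. It suffices to take $\log(1/\eta_0)$ polynomial in the length of the data and $\log(1/\eta)$.

Let $\Delta$ be obtained by moving each squared distance to the nearest point of its interval. Since $\|\tau(A)\|_F\le\|A\|_F/2$, we have $F_k\circ\tau(\Delta)\le n^2\eta^2$.

It remains to execute Figure 1 in finite precision. We store $H=Q\,\mathrm{diag}(h)\,Q'$, where $h$ is rational and $Q$ is a product of Householder reflections in rational vectors, hence exactly orthogonal. The hyperbolic functions are rounded to $w$ bits. An orthogonal basis of $\mathcal G$ is then found by rational linear algebra, and $t$ is found by bisection. After each step, we diagonalize the block on $V$ with residual $O(2^{-w})$ and round eigenvalues within $O(2^{-w})$ of $\pm1$ to $\pm1$. Only the residual must be small, so nearly equal eigenvalues cause no difficulty.

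Each step then changes the estimates for $\log\Phi$, $\|H\|_F^2$, and $a'Ha/\|a\|^2$ by at most $2^{-w}n^{O(1)}$. There are polynomially many steps, and the coordinates are rounded once per stage. Hence a polynomial value of $w$ makes the accumulated error in every squared distance smaller than $\eta_0$. □

## 4 Linkages That Resist Extra Dimensions

A *linkage* is a graph whose edges, called *bars*, have prescribed lengths. A placement of its vertices in $\Re^k$ has *error* $\zeta$ if every squared bar length is correct to within $\zeta$. The linkages in this section are not cutoff data. They are the raw material for Section 5.

We reduce from the following *splitting problem*. Given at most $\nu$ four-element subsets $Q$ of $\{1,\dots,\nu\}$, find $\sigma\in\{-1,1\}^\nu$ such that $\sum_{i\in Q}\sigma_i=0$ for every $Q$. Deciding solvability is NP-hard: two-coloring a system of triples is NP-hard (Lovász, 1973), and one can add a new index to each triple.

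Our linkage will force any placement to define one reflection for each variable. If the splitting problem has no solution, then products of these reflections scatter a vector in too many directions to fit in $\Re^k$.

### 4.1 Reflections

Let $J_0=I$, and let $J_1,\dots,J_\nu$ be symmetric orthogonal $k\times k$ matrices. The *tests* are the matrices

$$Z=\tfrac12(J_iJ_j-J_jJ_i)\quad(1\le i<j\le\nu),\qquad Z=\tfrac14\sum_{i\in Q}J_i\quad(Q\text{ given}).$$

There are at most $\nu^2$ tests, each of norm at most 1. Put

$$K=I-\nu^{-2}\sum_ZZ'Z,\qquad T_i=J_iK\quad(0\le i\le\nu).\tag{5}$$

The eigenvalues of $K$ lie in $[0,1]$, so $\|T_i\|\le1$. We regard $T\otimes T$ as the map $M\mapsto TMT'$ on matrices with the Frobenius norm. The next argument is modeled on the rounding of almost commuting strategies in the theory of entangled games (Ito, Kobayashi, and Matsumoto, 2009).

**Lemma 1** *Let $\gamma=10^{-4}\nu^{-7}$. If the splitting problem has no solution, then*

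$$\Big\|\frac1{\nu+1}\sum_{i=0}^\nu T_i\otimes T_i\Big\|\le1-\gamma.$$

**Proof:** Suppose not. Then there is $M_0$, with $\|M_0\|_F=1$, such that the matrices $Y=M_0K$, $M=KY$, and $\bar M=(\nu+1)^{-1}\sum_iJ_iMJ_i$ satisfy

$$1-\gamma<\|\bar M\|_F\le\|M\|_F\le\|Y\|_F\le1.$$

It follows that

$$\sum_{i=0}^\nu\|J_iMJ_i-\bar M\|_F^2=(\nu+1)\left(\|M\|_F^2-\|\bar M\|_F^2\right)\le4\nu\gamma.$$

Because $x^2(1-x)\le1-x^2$ on $[0,1]$, we also have

$$\sum_Z\|ZM\|_F^2=\nu^2\,(KY,(I-K)KY)_F\le\nu^2\left(\|Y\|_F^2-\|M\|_F^2\right)\le2\nu^2\gamma.$$

Put $\beta=4\nu\sqrt\gamma$ and recall that $J_0=I$. Then $\|J_iM-MJ_i\|_F\le\beta$ for every $i$, and $\|ZM\|_F\le\beta$ for every test.

For $A\subseteq\{1,\dots,\nu\}$, let $J_A$ be the product of the $J_i$, $i\in A$, in increasing order. Then $\|J_AM-MJ_A\|_F\le\nu\beta$, whence

$$\|(J_iJ_j-J_jJ_i)J_AM\|_F\le2\beta+2\nu\beta\le4\nu\beta.$$

Let $\triangle$ denote symmetric difference. At most $\nu$ exchanges of adjacent factors, together with $J_i^2=I$, transform $J_AJ_i$ into $J_{A\triangle\{i\}}$. Therefore $\|J_{A\triangle\{i\}}M-J_AJ_iM\|_F\le4\nu^2\beta$. For each given $Q$, it follows that

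$$\Big\|\sum_{i\in Q}J_{A\triangle\{i\}}M\Big\|_F\le4\beta+16\nu^2\beta\le20\nu^2\beta.\tag{6}$$

Define $f(\sigma)=\sum_A\big(\prod_{i\in A}\sigma_i\big)J_AM$ on $\{-1,1\}^\nu$. By Parseval's identity, the mean of $\|f\|_F^2$ is $2^\nu\|M\|_F^2\ge2^\nu/4$. The Fourier coefficients of $\big(\sum_{i\in Q}\sigma_i\big)f(\sigma)$ are the matrices in (6). Since there is no solution, $\sum_Q\big(\sum_{i\in Q}\sigma_i\big)^2\ge4$ for every $\sigma$. Applying Parseval's identity again, we obtain

$$2^\nu\le\nu\cdot2^\nu(20\nu^2\beta)^2=6400\,\nu^7\gamma\,2^\nu<2^\nu,$$

a contradiction. □

### 4.2 Words

For a word $w=w_1\cdots w_t$ and matrices $f(s)$, write $f(w)=f(w_1)\cdots f(w_t)$. We use the following theorem of Jeronimo, Mittal, Roy, and Wigderson (2022, Theorem 1.10 and Section 1.5), which extends a construction of Ta-Shma (2017).

**Theorem 4** *Given a finite set $S$ and $0<\lambda<1/2$, one can construct, deterministically and in time polynomial in $|S|/\lambda$, a multiset $W$ of $O(|S|/\lambda^{2+o(1)})$ words over $S$, each of length $O(\log(1/\lambda))$, with the following property. If square matrices $f(s)$, $s\in S$, of any common order have norm at most 1 and their mean has norm at most $2/3$, then the mean of $f(w)$ over $W$ has norm at most $\lambda$.*

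To start from the small gap of Lemma 1, we first apply the derandomized squaring of Rozenman and Vadhan (2005).

**Lemma 2** *There is an absolute constant $c_0$ such that the following holds for each fixed $\delta>0$. In time polynomial in $\nu/\lambda$, one can construct a multiset $W$ of words over $\{0,\dots,\nu\}$, of total length $O(\nu^{c_0}\lambda^{-2-\delta})$, with this property: if $f(0),\dots,f(\nu)$ have norm at most 1 and their mean has norm at most $1-\gamma$, then the mean of $f(w)$ over $W$ has norm at most $\lambda$.*

**Proof:** Start with the multiset $S$ that contains each letter $\nu+1$ times, so that $|S|$ is a perfect square. A fixed even power of the Margulis–Gabber–Galil graph (Hoory, Linial, and Wigderson, 2006, Section 8) is a regular multigraph on $S$ whose degree is a constant perfect square and whose nontrivial normalized eigenvalues have modulus at most $1/10$. Its normalized adjacency matrix is $\frac9{10}A_0+\frac1{10}A_1$, where $A_0$ is the averaging matrix and $\|A_1\|\le1$.

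Replace $S$ with the multiset of concatenations $s_1s_2$ along the directed edges. Its size is again a perfect square. If the mean of $f$ had norm at most $1-g$, with $g\le1/3$, then the new mean has norm at most

$$\tfrac9{10}(1-g)^2+\tfrac1{10}\le1-\tfrac32g.$$

After $O(\log\nu)$ repetitions the norm is at most $2/3$, and both the number and the length of the words are $\nu^{O(1)}$. Now apply Theorem 4. □

### 4.3 Bars

An *arrow* is an ordered pair $(a,b)$ of vertices joined by a bar of length 2. In a placement, we identify it with the vector $b-a$.

To *link* two arrows, we add a $3\times3$ grid whose twelve edges are bars of length 1, and we join the two ends of each row by a bar of length 2. The first row runs from the tail to the head of one arrow, and the third row does the same for the other. The five remaining vertices are new. This is a doubled version of the classical braced parallelogram (see Kapovich and Millson, 2002).

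**Lemma 3** *In a placement with error $\zeta\le1$, in any dimension, linked arrows differ by $O(\zeta^{1/4})$. Conversely, if two equal arrows have their endpoints in $\{-2,0,2\}\subset\Re$, then the link can be realized exactly by integers in $[-3,3]$.*

**Proof:** A row $(a,m,b)$ satisfies

$$\|a+b-2m\|^2=2\|a-m\|^2+2\|b-m\|^2-\|a-b\|^2\le5\zeta.$$

Let $v_0,v_1,v_2$ be the displacements from one row to the next. Then $\|v_0+v_2-2v_1\|=O(\sqrt\zeta)$ and each $\|v_i\|^2$ is within $\zeta$ of 1. Hence

$$\|v_0-v_2\|^2=2\|v_0\|^2+2\|v_2\|^2-\|v_0+v_2\|^2=O(\sqrt\zeta).$$

Using this twice proves the first claim. For the second, the two tails differ by $0$ or $\pm2$, so the middle row can be a translate of the first by $\pm1$. □

**Theorem 5** *There is an absolute constant $c$ such that the following holds for each fixed $\delta>0$. Given a splitting problem and a positive integer $k$, one can construct in time polynomial in $\nu$ and $k$ a linkage with bars of lengths 1 and 2 and with $N$ vertices, $k\le N=O(\nu^ck^{1+\delta})$, such that:*

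1. *If the problem has a solution, then the linkage is realized exactly by integers in $[-3,3]$.*
2. *If it has none, then the linkage has no placement in $\Re^k$ with error $N^{-5}$.*

**Proof:** To create an *$i$-successor* of an arrow $e$, add four vertices $a,b,c,d$ and link both $(a,b)$ and $(d,c)$ to $e$. The successor is the arrow $e_i=(a,d)$, and we call the four vertices an *$i$-rhombus*. At the end of the construction, we join $a$ and $c$ of every $i$-rhombus to $b$ and $d$ of every $i$-rhombus, including itself, by bars of length 2.

To *equip* an arrow $e$, do the following:

- Create an $i$-successor $e_i$ of $e$ for each $i\ge1$, and write $e_0=e$.
- For distinct $i,j\ge1$, create a $j$-successor $e_{ij}$ of $e_i$, and link $e_{ij}$ to $e_{ji}$.
- For each given $Q$, add a directed cycle of four arrows and link them to the four arrows $e_i$, $i\in Q$.

This adds $O(\nu^2)$ vertices.

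Take $W$ from Lemma 2, with $\lambda=1/(6\lceil\sqrt k\rceil)$, and create one root arrow $e^*$. Read each word of $W$ from right to left, starting at $e^*$. On reading the letter $i$ at the arrow $e$, equip $e$ if it is not yet equipped, and move to $e_i$. Finally, add isolated vertices so that $N$ exceeds $k$, the length of every word, and a large absolute constant. The bound on $N$ follows from Lemma 2.

*Suppose that $\sigma$ is a solution.* We place every arrow with its endpoints in $\{-2,0,2\}$, in such a way that $e_i=\sigma_ie$. Let $e^*$ run from 0 to 2. For an $i$-rhombus attached to an arrow $e=\pm2$, put

$$(a,b,c,d)=\begin{cases}(-e,\,0,\,e,\,0)&\text{if }\sigma_i=1,\\(0,\,e,\,0,\,-e)&\text{if }\sigma_i=-1.\end{cases}$$

All bars between $i$-rhombi then have length 2. Moreover $e_{ij}=e_{ji}$. Each four-cycle takes two steps of $+2$ and two steps of $-2$, so it closes and fits in $\{-2,0,2\}$. Lemma 3 supplies the links.

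*Suppose that there is no solution,* and consider a placement in $\Re^k$ with error $\zeta=N^{-5}$. Write $u\approx v$ if $\|u-v\|=O(\zeta^{1/4})$, with an absolute constant.

Fix $i$. The diagonals $p=c-a$ and $q=b-d$ of an $i$-rhombus attached to $e$ satisfy $p+q\approx2e$ and $p-q\approx2e_i$, by Lemma 3. For any two $i$-rhombi, the second marked by tildes,

$$2\,|p'\tilde q|=\left|\,\|c-\tilde d\|^2+\|a-\tilde b\|^2-\|c-\tilde b\|^2-\|a-\tilde d\|^2\right|\le4\zeta.$$

Let $A=\sum pp'$ and $B=\sum qq'$, summing over the $i$-rhombi. Then $\mathrm{tr}(AB)\le4N^2\zeta^2$. In an orthonormal eigenbasis of $A$, let $\alpha_s$ and $\beta_s$ be the diagonal entries of $A$ and $B$. Let $\Pi$ project onto the span of the basis vectors for which $\alpha_s\ge\beta_s$. Then

$$\sum\|(I-\Pi)p\|^2+\sum\|\Pi q\|^2=\sum_s\min(\alpha_s,\beta_s)\le\sum_s\sqrt{\alpha_s\beta_s}\le\sqrt{k\,\mathrm{tr}(AB)}\le2\sqrt\zeta.$$

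Thus $J_i=2\Pi-I$ satisfies $J_ip\approx p$ and $J_iq\approx-q$ for every $i$-rhombus. It follows that $J_ie\approx e_i$ whenever $e_i$ is an $i$-successor of $e$.

Define the tests and the matrices (5) from these reflections. If $e$ is equipped, then

$$J_jJ_ie\approx e_{ij}\approx e_{ji}\approx J_iJ_je\qquad\text{and}\qquad\sum_{i\in Q}J_ie\approx\sum_{i\in Q}e_i\approx0.$$

Hence $Ze\approx0$ for every test, $Ke\approx e$, and $T_ie\approx e_i$ for $0\le i\le\nu$.

The $T_i$ are contractions, so these errors at most add along a word. Therefore $T_we^*$ is within $O(N\zeta^{1/4})=O(N^{-1/4})$ of the last arrow reached by $w$. In particular, $\|T_we^*\|\ge1$ for every $w\in W$.

It follows that the $k\times k$ matrix

$$M=\frac1{|W|}\sum_{w\in W}(T_we^*)(T_we^*)'$$

has trace at least 1. On the other hand, Lemmas 1 and 2, with $f(i)=T_i\otimes T_i$, give $\|M\|_F\le\lambda\|e^*\|^2\le5\lambda$. Thus $1\le\mathrm{tr}\,M\le\sqrt k\,\|M\|_F\le5/6$, a contradiction. □

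The last comparison of trace and Frobenius norm is the standard rank bound used by Alon (2003).

## 5 Molecules with Exact Cutoff Data

The linkage of Theorem 5 has vertices of large degree, and its realizations crowd all $N$ vertices onto seven points. A molecule can do neither. We therefore represent each vertex by a long rigid *flap* of atoms. All flaps turn about a common axis, and the position of a vertex becomes the angle of its flap. A bar becomes a place where two flaps come just within the cutoff. We can afford only $O(N^2)$ atoms, and every distance below the cutoff must be computable without knowing the solution.

**Proof of Theorem 2:** Choose a rational $s\ge1$ with $2<R/s<\sqrt5$. We construct a molecule with cutoff $R/s$ and then enlarge it by the factor $s$. Enlargement preserves separation and does not decrease errors, so we may assume that $2<R<\sqrt5$.

Consider a linkage from Theorem 5 on the vertices $1,\dots,N$, with $N$ large in terms of $R$. Let $\kappa$ denote the dimension for which it was constructed.

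*The template.* The *axis* consists of the integer points $(0,0,z)$ with $10\le z\le10N+1$. Flap $b$ consists of the integer points in the following boxes:

| Part of flap $b$ | $x$ | $y$ | $z$ |
|---|---|---|---|
| row | $[0,\,10N]$ | $[0,\,1]$ | $[10b,\,10b+1]$ |
| column | $[10b-1,\,10b]$ | $[-4,\,-3]$ | $[10,\,10N+1]$ |
| joint | $[10b-1,\,10b]$ | $[-4,\,1]$ | $[10b,\,10b+1]$ |
| one spur for each bar $ab$, $a<b$ | $[10b-1,\,10b]$ | $[-4,\,0]$ | $[10a+3,\,10a+4]$ |

The atoms are the points of the axis and of the flaps. Their number satisfies $N^2\le n=O(N^2)$. Each flap is a union of unit cubes, connected through shared faces, and one of these cubes has an edge on the axis.

We list the close approaches between different flaps. Parts other than rows are separated from each other by at least 9 in $x$. A row is separated from other rows and other joints by at least 9 in $z$, and from columns by at least 3 in $y$. Row $a$ is separated by at least 6 in $z$ from every spur, except for the spurs of the bars $ab$ with $b>a$. For such a spur, the pairs

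$$(x,0,10a+1),\quad(x,0,10a+3),\qquad x\in\{10b-1,\,10b\},\tag{7}$$

are at distance 2. We call these pairs *contacts*. All other pairs from different flaps are at distance at least $\sqrt5$.

*The data.* Let $E$ consist of the pairs at distance at most 2 in the template. This graph is connected. Put $h=N^{-3}$, $c_1=h^2$, and $c_2=4h^2-h^4$. To a contact (7) that comes from a bar of length $\ell$, assign the squared distance $4+x^2c_\ell$. To every other pair in $E$, assign its squared distance in the template. Choose the bounds for the remaining pairs in any way permitted by Definition 2.

*Suppose that the splitting problem has a solution.* Let $t_1,\dots,t_N\in[-3,3]$ realize the linkage. Define $\theta\in(0,\pi/2)$ by $2-2\cos\theta=h^2$, so that $2-2\cos\ell\theta=c_\ell$ for $\ell=1,2$. Rotate each flap $b$ about the axis through the angle $t_b\theta$.

Distances within a flap are unchanged, as are distances to atoms on the axis. Both atoms of a contact started in the plane $y=0$, at distance $x$ from the axis, so their squared distance becomes

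$$4+x^2\left(2-2\cos(t_a-t_b)\theta\right)=4+x^2c_\ell.$$

No atom moves by more than $O(Nh)=O(N^{-2})$. Hence all distances remain at least 1, and no pair crosses the cutoff. The data are therefore exact cutoff data for a molecule.

*Suppose that the splitting problem has no solution.* Assume that some configuration in $\Re^\kappa$ meets every squared distance in $E$ to within $\omega=n^{-16}$. If $\sum\alpha_i=0$, then any points $y_i$ satisfy

$$\Big\|\sum_i\alpha_iy_i\Big\|^2=-\sum_{i<j}\alpha_i\alpha_j\|y_i-y_j\|^2.\tag{8}$$

Apply (8) to a unit square, or to three consecutive collinear atoms, within a flap or the axis. All pairs involved belong to $E$ and have their template distances assigned. We find that opposite edges of the square, or consecutive edges of the triple, differ as vectors by $O(\sqrt\omega)$.

These relations pass from cube to cube through shared faces. Hence any two edges of one flap that have the same direction in the template differ by $O(n\sqrt\omega)$. The same holds for the edges of the axis.

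Let $o$ be the position of the atom $(0,0,10)$, and let $f$ be the first edge of the axis. Let $v_b$ be the edge from the atom $(0,0,10b)$ to the atom $(1,0,10b)$. Every $z$-edge of every flap is within $O(n\sqrt\omega)$ of $f$. From the cube of flap $b$ that meets the axis, we obtain $\|v_b\|\le2$ and $v_b'f=O(n\sqrt\omega)$.

Now sum the edges along a path of length at most $n$. An atom of flap $b$ with template position $(x,0,z)$ is located at

$$o+x\,v_b+(z-10)f+O(n^2\sqrt\omega).\tag{9}$$

The $y$-edges of the path cancel, up to the stated error, because the atom has $y=0$. Applying (9) to a contact gives

$$\|x(v_b-v_a)+2f\|^2=4+x^2c_\ell+O(n^2\sqrt\omega).$$

Since $\|f\|^2=1+O(\omega)$ and $1\le x\le10N$, it follows that $\|v_a-v_b\|^2=c_\ell+O(n^2\sqrt\omega)$.

The points $v_1/h,\dots,v_N/h$ therefore place the linkage in $\Re^\kappa$ with error

$$h^2+O(n^2\sqrt\omega/h^2)=O(N^{-6}+N^6n^{-6})=O(N^{-6}).$$

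For large $N$ this contradicts Theorem 5. Thus no such configuration exists in $\Re^\kappa$.

*The dimension.* Take $\delta=\epsilon$ and $\kappa=\nu^{\lceil c/\epsilon\rceil}$. The reduction runs in polynomial time, and $N=O(\kappa^{1+2\epsilon})$. Hence $n^{1/2-\epsilon}=O(\kappa^{1-4\epsilon^2})$, which is less than $\kappa$ for large $\nu$. We may assume that $\nu$ is large by adding unused variables.

*The strain.* Suppose that a feasible $\Delta=[\delta_{ij}]$ and an $n\times k$ matrix $X$, with rows $x_i$, satisfy $\|\tau(\Delta)-XX'\|_F^2\le n^{-33}$. Put $Y=\tau(\Delta)-XX'$. Because $\Delta$ has zero diagonal,

$$\left|\delta_{ij}-\|x_i-x_j\|^2\right|=|y_{ii}+y_{jj}-2y_{ij}|\le2\|Y\|_F\le n^{-16}.$$

We have just shown that this is impossible when the splitting problem has no solution. □

## 6 Discussion

For every fixed cutoff greater than twice the minimum separation, high-accuracy embedding from cutoff data becomes tractable at dimension $n^{1/2+o(1)}$ and, unless $\mathrm P=\mathrm{NP}$, at no smaller power of $n$. Several features of this conclusion deserve comment.

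1. The lower bounds on long pairs do not affect the exponent. The algorithm enforces all of them, although there are quadratically many. The hardness proof supplies all of them, and they do not help.

2. Theorem 2 concerns high accuracy, and it must. Random projection of a convex solution attains relative error $O(\sqrt{(\log n)/k})$ in dimension $k$. Hardness in a dimension that is a power of $n$ is therefore possible only at polynomially small tolerances. We have not tried to optimize the exponents 16 and 33.

3. A good starting configuration does not remove the difficulty. In Section 5, the template is known in advance and every atom lies within $O(1/n)$ of its position in the molecule.

4. The hard instances are artificial molecules with many movable parts. They do not conflict with the good results that Trosset (2001) reported for proteins. They do show that a guarantee of high accuracy in few dimensions must use more than separation of the atoms and complete, exact knowledge of the short distances.

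Theorem 2 leaves open the cutoffs $R\le2$. It also leaves open planar configurations, in which flaps cannot pass over one another. It would be of interest to remove the factor $n^\epsilon$, and to determine the best attainable dimension as a joint function of $n$ and the tolerance.
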